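# Long Traces Leak at Most Polynomially More than Short Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider information hiding systems modelled as hidden Markov models with m states, where the secret is the initial state. It is classical that two secrets with the same distribution on traces of length m−1 have the same distribution on all traces. We ask what happens when the distributions on short traces are merely close. For m−1 ≤ ℓ ≤ t, we show that the largest factor by which their distance can grow from length ℓ to length t lies between (t/ℓ)^(m−1) and (82t/ℓ)^(m−1). No assumption is made on the probabilities or on the number of observables. We also find a second threshold: the worst-case factor gained from one additional observation is polynomial in m if and only if ℓ = Ω(m²/log m). As a consequence of the first result, the leakage of one short trace bounds the one-try leakage of repeated long traces. Moreover, for fixed m and accuracy, n traces of length t can be simulated from O(n²(t/ℓ)^(2m−2)) traces of length ℓ. When m ≥ 3 and t/ℓ is at least a suitable multiple of log n, this is optimal up to a factor O((t/ℓ) log n). Finally, we extend the first result to adaptive attackers, and to complete traces of systems with bounded expected running time.

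**Keywords:** security, quantitative information leakage, hidden Markov models, trace equivalence, Turán-type inequalities.

## 1 Introduction

A probabilistic protocol or device usually discloses information gradually, one observation for each step of its computation. Boreale, Pampaloni and Paolini [5] model this situation by a hidden Markov model (HMM) whose initial state is the secret. An eavesdropper collects n independent traces of length t and then makes one guess. They show that, as n and t grow, the probability of error tends to a value determined by the prior and by *indistinguishability*, the relation between states that induce the same distribution on traces. With m states, this relation is already settled by traces of length m−1 [7,20]. Hence an attacker who can observe unboundedly many executions has no use for longer traces.

A real attacker observes boundedly many executions, and real systems often rely on secrets being nearly, rather than exactly, indistinguishable. So we ask: *if a system leaks little on traces of length m−1, how much can it leak on traces of length t?*

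The usual linear algebra gives no satisfactory answer. It expresses the probability of a long trace as a linear combination of probabilities of short ones, but the coefficients depend on a basis that can be arbitrarily ill-conditioned. A step-by-step coupling does not help either, since two states can have nearly equal traces and unrelated internal behaviour. A priori, a fixed number of states might suffice to make the leakage at length m arbitrarily larger than the leakage at length m−1.

We show that this cannot happen, and determine the worst case up to a constant factor per state. Let Γ(m,ℓ,t) be the largest factor by which the norm-1 distance between trace distributions can grow from length ℓ to length t in an HMM with m states. Our main result (Theorem 1) is

$$ (t/\ell)^{m-1}\;\le\;\Gamma(m,\ell,t)\;\le\;(82\,t/\ell)^{m-1}\qquad (m-1\le \ell\le t). $$

The gap between the two bounds is partly due to a real phenomenon. At length m−1, one more observation can multiply the distance by a factor exponential in m. We show that superpolynomial jumps of this kind remain possible up to lengths of order m²/log m, and not beyond (Theorem 2).

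We then return to one-try attacks. The leakage of one short trace under the uniform prior bounds the leakage of n long traces under every prior (Corollary 1). An attacker restricted to short traces can make up for the restriction with quadratically more executions (Theorem 3), and in general the square is needed (Proposition 2). Finally, if the system halts in expected time at most τ, with τ ≥ 2, the worst-case factor between length m−1 and complete traces lies between τ^(m−1) and (12τ)^(m−1) (Theorem 4). The bounds on Γ also hold for attackers who choose inputs adaptively (Theorem 5).

*Related work.* Exact determination of a hidden Markov process by short words goes back to Blackwell and Koopmans [3]. The linear bound on the length is due to Carlyle and Paz [7,20], and it underlies Tzeng's algorithm [23] and Section 6 of [5]. Recent work on identification uses it in this exact form [24,26]. We know of no earlier bound on Γ that depends on m, ℓ and t only.

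The quantitative results we know need further information about the model. Hsu, Kakade and Zhang [13] recover the distribution of long traces from short statistics under a rank assumption, with bounds that depend on smallest singular values. Stable reconstruction from block distributions is studied in [27] for the subclass of ε-machines. Bian and Abate [1] bound finite-horizon trace distances from an approximate bisimulation, a premise that even exact trace equivalence does not provide. Kiefer [14] studies the complexity of computing the distance for a given model, and Kiefer and Sistla [15] study when one long trace distinguishes two models.

For powers of a single matrix, bounds of the shape (Ct/ℓ)^(m−1) are classical: they are the Turán inequalities for exponential sums [22,19]. Theorem 1 is an analogue for noncommuting matrices, where no characteristic polynomial is available. Bochi's inequalities [4], made explicit by Breuillard [6], also control sets of matrices through short products. They concern norms and spectral radii, whereas we must follow a single matrix coefficient, which may be small because of cancellation.

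Our proof builds a chain of subspaces. It borrows from the Arnoldi iteration for weighted automata of Kiefer and Wachter [16], and from the farthest-point rule of greedy reduced basis methods [2]. What we add is a family of norms, defined along with the chain, in which each new dimension costs only a constant factor. The scale exp(m²/ℓ) of Theorem 2 is familiar from polynomials bounded at equally spaced points [8], and our lower bound comes from such polynomials. Theorem 3 combines Theorem 1 with the minimum distance estimate of Yatracos [25,10].

*Structure of the paper.* Section 2 fixes notation. Section 3 introduces the model and the quantity Γ. Section 4 proves the bounds on Γ, and Section 5 derives their consequences for leakage and error probability. Section 6 gives examples. Section 7 treats terminating systems and adaptive attackers. Section 8 concludes.

## 2 Notations and Preliminary Facts

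For distributions p, q on a finite set, let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and let $p^n$ be the n-fold product of p. We have $\mathrm{TV}(p^n,q^n)\le n\,\mathrm{TV}(p,q)$. For q positive, let $\chi^2(p\|q)=\sum_x (p(x)-q(x))^2/q(x)$. This quantity is convex in p, $1+\chi^2$ is multiplicative over products, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

We use two standard bounds on the empirical distribution μ of N independent samples from p [12,10]. First, for an event A, each of $\mu(A)-p(A)$ and $p(A)-\mu(A)$ is at least $x>0$ with probability at most $\exp(-2Nx^2)$. Second, for a nonempty family $\mathcal A$ of events,

$$ \mathbb E\max_{A\in\mathcal A}|\mu(A)-p(A)|\le\sqrt{\ln(2|\mathcal A|)/(2N)}. \tag{1}$$

A *body* in a finite-dimensional real vector space is a nonempty compact convex set X with X = −X. It may have empty interior. Sums of bodies are Minkowski sums, so that αX+βX = (α+β)X for α, β ≥ 0. We write [−u,u] for the segment from −u to u. For a body X of column vectors and a row vector v, let $h_X(v)=\max_{x\in X}vx$. Then $h_{X+Y}=h_X+h_Y$, and $X\subseteq Y$ if and only if $h_X\le h_Y$.

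Finally, for integers 0 ≤ ν < ℓ, the discrete Chebyshev polynomial $Q(x)={}_3F_2(-\nu,\nu+1,-x;\,1,1-\ell;\,1)$ has degree ν and satisfies

$$ \sum_{x=0}^{\ell-1}Q(x)^2=\frac{\ell R}{2\nu+1},\qquad Q(-1)=R,\qquad\text{where } R=\prod_{i=1}^{\nu}\frac{\ell+i}{\ell-i}. \tag{2}$$

The first identity is the norm formula for Hahn polynomials with α = β = 0 [17, Section 9.5]. The second is the Chu–Vandermonde sum.

## 3 Traces, Error Probability, Amplification

Throughout, m ≥ 2 is the number of states and **k = m−1**. Following [5], an HMM with states $\mathcal S=\{0,\dots,k\}$ and a finite set of observables $\mathcal O$ consists of a prior π on the initial state, a stochastic transition matrix F, and a stochastic observation matrix G. In state i, the system emits o with probability G(i,o) and independently moves to j with probability F(i,j).

Let $M_o(i,j)=F(i,j)G(i,o)$, and let $M_\sigma=M_{o_1}\cdots M_{o_t}$ for a trace $\sigma=o_1\cdots o_t$. Write $e_i$ for the i-th unit row vector and $\mathbf 1$ for the all-ones column. The distribution of traces of length t from state i is $p_{i,t}(\sigma)=e_iM_\sigma\mathbf 1$.

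The attacker knows the model, sees n independent traces of length t from the same initial state, and guesses that state. Let $P_e^{(t)}(n)$ be the least probability of error. Randomized guessing does not lower it. The additive and multiplicative leakages are

$$L_+^{(t)}(n)=1-P_e^{(t)}(n)-\max_i\pi(i),\qquad L_\times^{(t)}(n)=\frac{1-P_e^{(t)}(n)}{\max_i\pi(i)}.$$

For a row vector $v\in\mathbb R^m$, put

$$ d_t(v)=\sum_{\sigma\in\mathcal O^t}|vM_\sigma\mathbf 1| .$$

Thus $d_t(e_i-e_j)=\|p_{i,t}-p_{j,t}\|_1$. Since $\sum_oM_o\mathbf 1=\mathbf 1$, the sequence $d_t(v)$ is nondecreasing in t.

**Definition 1 (amplification).** *For ℓ ≤ t, Γ(m,ℓ,t) is the least constant, possibly infinite, such that $d_t(v)\le\Gamma(m,\ell,t)\,d_\ell(v)$ for every HMM with m states and every v.*

All our lower bounds use two observables, a and b, and the vector $v=e_1-e_0$. So they hold for a pair of secrets. They are based on the following chain.

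**Definition 2 (ladder).** *In the ladder with parameter ε ∈ (0,1), the states 0 and k are absorbing. Each state i with 1 ≤ i < k moves to i+1 with probability ε and otherwise stays where it is.*

## 4 Bounds on Amplification

*Main result.* The following theorem determines Γ up to a constant factor per state.

**Theorem 1.** *For m−1 ≤ ℓ ≤ t,*

$$ (t/\ell)^{m-1}\;\le\;\Gamma(m,\ell,t)\;\le\;(82\,t/\ell)^{m-1}. $$

The upper bound follows from a statement about bodies, in which probabilities play no role. Let V be a finite-dimensional real normed space with closed unit ball K. Call a map Φ from bodies of V to bodies of V *admissible* if

- **(A1)** $X\subseteq\alpha Y+\beta Z$, with α, β ≥ 0, implies $\Phi X\subseteq\alpha\,\Phi Y+\beta\,\Phi Z$;
- **(A2)** $\Phi K\subseteq K$.

Property (A1) extends to finite sums, and powers of an admissible map are admissible. Put

$$B_q(t)=\sum_{j=0}^{q}2^j\binom tj .$$

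The next proposition is our substitute for the Cayley–Hamilton theorem.

**Proposition 1.** *Let q ≥ 0, let $\dim V\le q+1$, and let Φ be admissible. For $u\in V$, put $Z_t=\Phi^t[-u,u]$. Then for every t ≥ 0,*

$$ Z_t\;\subseteq\;B_q(t)\sum_{j=0}^{q}\binom qj4^{\,q-j}Z_j .$$

If u = 0, then $Z_t=\{0\}$ by (A1), so assume u ≠ 0. We construct subspaces $W_0\subset W_1\subset\cdots$ with $\dim W_i=i$, and positive scales $\delta_0,\delta_1,\dots$. Start with $W_0=\{0\}$, $\delta_0=\|u\|$ and $W_1=\mathbb Ru$. Given $W_0,\dots,W_i$ and $\delta_0,\dots,\delta_{i-1}$, define

$$ |x|_i=\max_{0\le j<i}\frac{\operatorname{dist}(x,W_j)}{\delta_j},\qquad Y_i=\{x\in W_i:|x|_i\le1\},\qquad \delta_i=\max_{x\in\Phi Y_i}\operatorname{dist}(x,W_i). $$

Distances are taken in the norm of V. The term j = 0 makes $|\cdot|_i$ a norm on V, so $Y_i$ is a body. If $\delta_i=0$, stop and set r = i. Otherwise, choose $x_i\in\Phi Y_i$ attaining $\delta_i$ and set $W_{i+1}=W_i+\mathbb Rx_i$.

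The construction stops with r ≤ q+1. Note that $Y_1=Z_0$, and that $|x|_i$ is nondecreasing in i. For a body X, write $|X|_i=\max_{x\in X}|x|_i$. The first lemma says that Φ increases these norms slowly.

**Lemma 1.** *For every body X we have $|\Phi X|_1\le|X|_1$, and*

$$|\Phi X|_{i+1}\le|X|_{i+1}+2|X|_i\qquad(1\le i<r).$$

*Moreover, $X\subseteq W_r$ implies $\Phi X\subseteq W_r$.*

*Proof.* The first claim follows from $X\subseteq\delta_0|X|_1K$, by (A1) and (A2).

For the second, fix 1 ≤ j ≤ i. Given $x\in X$, let w be a point of $W_j$ nearest to x. For j′ < j we have $W_{j'}\subseteq W_j$, and hence

$$\operatorname{dist}(w,W_{j'})\le\operatorname{dist}(x,W_j)+\operatorname{dist}(x,W_{j'})\le2\operatorname{dist}(x,W_{j'}).$$

So $|w|_j\le2|x|_j$. Also $\|x-w\|\le\delta_j|x|_{j+1}$. This shows that

$$X\subseteq2|X|_j\,Y_j+\delta_j|X|_{j+1}\,K .$$

By (A1) and (A2), $\Phi X\subseteq2|X|_j\,\Phi Y_j+\delta_j|X|_{j+1}K$. By the definition of $\delta_j$, every $y\in\Phi X$ therefore satisfies

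$$\operatorname{dist}(y,W_j)/\delta_j\le2|X|_j+|X|_{j+1}\le2|X|_i+|X|_{i+1}.$$

The first claim covers the remaining index j = 0.

Finally, if $X\subseteq W_r$, then $X\subseteq|X|_rY_r$, and $\Phi Y_r\subseteq W_r$ because $\delta_r=0$. ∎

The second lemma says that each new dimension costs one application of Φ and a constant factor.

**Lemma 2.** *For 1 ≤ i < r, we have $Y_{i+1}\subseteq\Phi Y_i+4Y_i$.*

*Proof.* Write $x\in Y_{i+1}$ as $x=cx_i+w$ with $w\in W_i$. Then $|c|\,\delta_i=\operatorname{dist}(x,W_i)\le\delta_i$. So |c| ≤ 1 and $cx_i\in\Phi Y_i$. Lemma 1 gives $|x_i|_i\le|\Phi Y_i|_i\le3|Y_i|_i\le 3$. Hence $|w|_i\le|x|_i+3\le4$. ∎

*Proof (of Proposition 1).* We have $|Z_0|_{i+1}=1=B_i(0)$ for 0 ≤ i < r. Also $B_0(t)=1$, and $B_i(t+1)=B_i(t)+2B_{i-1}(t)$ for i ≥ 1. By Lemma 1 and induction on t, we get $|Z_t|_{i+1}\le B_i(t)$ for 0 ≤ i < r, and $Z_t\subseteq W_r$. Therefore

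$$Z_t\subseteq B_{r-1}(t)\,Y_r .$$

On the other hand, $Y_1=Z_0$. By Lemma 2, (A1) and induction on i,

$$Y_{i+1}\subseteq\sum_{j=0}^i\binom ij4^{\,i-j}Z_j\qquad(0\le i<r).$$

This proves the claim with r−1 in place of q. Its right-hand side grows with q, because the coefficients do and each $Z_j$ contains 0. ∎

*Proof (of Theorem 1).* *Upper bound.* Let $V=\mathbb R^m$ with the maximum norm, let $u=\mathbf 1$, and let

$$\Phi X=\sum_{o\in\mathcal O}M_oX .$$

Property (A1) is clear. Property (A2) holds because the $M_o$ are nonnegative and their sum is stochastic. We have $Z_t=\sum_{\sigma\in\mathcal O^t}[-M_\sigma\mathbf 1,M_\sigma\mathbf 1]$. So $h_{Z_t}=d_t$, and $Z_0\subseteq Z_1\subseteq\cdots$.

Let $s=\lfloor\ell/k\rfloor\ge1$ and $T=\lceil t/s\rceil\ge k$. Proposition 1, applied to $\Phi^s$ with q = k, gives

$$Z_t\subseteq Z_{sT}\subseteq5^kB_k(T)\,Z_{sk}\subseteq5^kB_k(T)\,Z_\ell .$$

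With $x=k/(2T)\le1$, we have $x^kB_k(T)\le(1+2x)^T\le \mathrm e^k$. So $B_k(T)\le(2\mathrm eT/k)^k$. Since $sk\ge\ell/2$, we have $T/k\le t/(sk)+1\le3t/\ell$. As 30e < 82, we obtain

$$Z_t\subseteq(82\,t/\ell)^k\,Z_\ell. \tag{3}$$

*Lower bound.* Take the ladder. Let state k emit b with probability ε, and let all other emissions be a. From state 0, the symbol b never appears. From state 1, it first appears after k successes in independent trials of probability ε, with one trial per step: k−1 moves and then one emission. Thus, as ε → 0,

$$d_t(e_1-e_0)=2\Pr(\mathrm{Bin}(t,\varepsilon)\ge k)=2\binom tk\varepsilon^k(1+O(\varepsilon)).$$

Hence $\Gamma(m,\ell,t)\ge\binom tk/\binom\ell k\ge(t/\ell)^k$. ∎

*Remark 1.* The condition ℓ ≥ m−1 is necessary. If ℓ < m−1, the same example with ℓ+2 states, padded with unreachable states, has $d_\ell=0<d_{\ell+1}$.

*Remark 2.* For a given HMM, one may take V to be the span of the vectors $M_\sigma\mathbf 1$, which is invariant under every $M_o$. So m can be replaced by any integer m′ ≥ 2 that bounds the size of the basis computed in [5, Theorem 2].

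*Sudden jumps.* For t = ℓ+1, Theorem 1 allows a factor exponential in m, however large ℓ is. The next result shows how long large jumps actually persist.

**Theorem 2.** *For ℓ ≥ m−1,*

$$\frac1\ell\exp\Big(\frac{(m-1)(m-2)}{2\ell}\Big)\;\le\;\Gamma(m,\ell,\ell+1)\;\le\;m\exp\Big(\frac{11m^2}{\ell}\Big).$$

*In particular, for ℓ = ℓ(m) ≥ m−1, the quantity Γ(m,ℓ,ℓ+1) is bounded by a polynomial in m if and only if ℓ = Ω(m²/log m).*

The idea of the upper bound is that a jump at length ℓ forces a jump, for some vector, at every earlier length. Each jump increases the volume of $Z_j$, and (3) limits the total increase. We need the following estimate, a variant of the section–projection argument of Rogers and Shephard [21].

**Lemma 3.** *Let $X\subseteq X'$ be bodies with nonempty interior in $\mathbb R^r$, and let ρ be least with $X'\subseteq\rho X$. Then $\operatorname{vol}X'\ge(\rho/r)\operatorname{vol}X$.*

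*Proof.* The case r = 1 is immediate. Otherwise, choose $x\in X'$ with x/ρ on the boundary of X. Let P be the orthogonal projection of X onto $x^\perp$. The length of the chord of X parallel to x is a concave even function on P, so it is largest at 0. Hence $\operatorname{vol}X\le(2\|x\|_2/\rho)\operatorname{vol}P$.

For $y\in P$, let α(y) be the least α ≥ 0 with $y\in\alpha P$. Then y is the projection of α(y)z for some $z\in X$. By convexity, X′ contains the segment $\alpha(y)z+(1-\alpha(y))[-x,x]$. Since P has dimension r−1, the mean of 1−α(y) over P is 1/r. So $\operatorname{vol}X'\ge(2\|x\|_2/r)\operatorname{vol}P$. ∎

*Proof (of Theorem 2).* *Upper bound.* Take Φ and $Z_j$ as in the proof of Theorem 1. By (3), all $Z_j$ with j ≥ k span the same subspace, of some dimension r with 1 ≤ r ≤ m. We measure volumes in that subspace. For j ≥ k, let $\rho_j$ be least with $Z_{j+1}\subseteq\rho_jZ_j$. Applying Φ to this inclusion shows that $\rho_{j+1}\le\rho_j$.

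If ℓ ≤ 2m, then (3) gives $\rho_\ell\le164^k\le164^{2m^2/\ell}$. Otherwise, let $s=\lfloor\ell/2\rfloor+1$, so that s ≥ k and ℓ+1 ≤ 2s. Lemma 3 for j = s,…,ℓ, together with (3), gives

$$(\rho_\ell/m)^{\lceil\ell/2\rceil}\le\frac{\operatorname{vol}Z_{\ell+1}}{\operatorname{vol}Z_s}\le164^{kr}\le164^{m^2}.$$

In both cases $\rho_\ell\le m\cdot164^{2m^2/\ell}$, and 2 ln 164 < 11.

*Lower bound.* Write Γ for Γ(m,ℓ,ℓ+1). Take the ladder and a nonnegative column vector g. Let state i emit b with probability ηg(i), for small η > 0. Put $v=e_1-e_0$ and $f_j=vF^jg$.

Fix t. Up to O(η²), the value $vM_\sigma\mathbf 1$ equals $\eta f_j$ if σ has a single b, in position j+1. It equals $-\eta\sum_{j<t}f_j$ if $\sigma=\mathrm a^t$, and 0 otherwise. So

$$\lim_{\eta\to0}\frac{d_t(v)}{\eta}=\sum_{j<t}|f_j|+\Big|\sum_{j<t}f_j\Big| .$$

This limit is at least $2|f_\ell|$ for t = ℓ+1, and at most $2\sum_{j<\ell}|f_j|$ for t = ℓ. Therefore

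$$|f_\ell|\le\Gamma\sum_{j<\ell}|f_j|. \tag{4}$$

Adding a constant to g does not change the $f_j$, so (4) holds for every real g.

Let $f(x)=\sum_{i<k}c_i\binom xi$ be any polynomial of degree at most m−2. Choose g(0) = 0 and $g(1+i)=c_i\varepsilon^{-i}$ for 0 ≤ i < k. Since $F^j(1,1+i)=\binom ji\varepsilon^i(1+O(\varepsilon))$, we have $f_j\to f(j)$ as ε → 0. Thus (4) holds for the values of f.

Now take $f(x)=Q(\ell-1-x)$, with Q as in (2) and ν = m−2. Then f(ℓ) = R, and $\sum_{j<\ell}|f(j)|\le\ell\sqrt R$ by the Cauchy–Schwarz inequality. So $\Gamma\ge\sqrt R/\ell$, where

$$\ln R\ge\sum_{i=1}^{\nu}\frac{2i}{\ell}=\frac{(m-1)(m-2)}{\ell}.$$

For the last assertion, the upper bound is polynomial when ℓ = Ω(m²/log m). Along any sequence with ℓ = o(m²/log m), the lower bound is $m^{\omega(1)}$. ∎

## 5 Leakage and Number of Executions

In this section we fix m−1 ≤ ℓ ≤ t and write Γ = Γ(m,ℓ,t).

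*Bounds on leakage.* Let $\mathcal S_0\subseteq\mathcal S$ be the nonempty set of possible secrets, and put

$$\lambda=\sum_{\sigma\in\mathcal O^\ell}\max_{i\in\mathcal S_0}p_{i,\ell}(\sigma)-1 .$$

So 1+λ is the multiplicative leakage of one trace of length ℓ under the uniform prior on $\mathcal S_0$.

**Corollary 1.** *For every prior supported on $\mathcal S_0$ and every n,*

$$L_+^{(t)}(n)\le n\Gamma\lambda,\qquad L_\times^{(t)}(n)\le1+(|\mathcal S_0|-1)\,n\Gamma\lambda .$$

*Proof.* For $i,j\in\mathcal S_0$, we have $\mathrm{TV}(p_{i,\ell},p_{j,\ell})=\sum_\sigma\max(p_{i,\ell}(\sigma),p_{j,\ell}(\sigma))-1\le\lambda$. Hence $\mathrm{TV}(p_{i,t}^n,p_{j,t}^n)\le n\Gamma\lambda$. Fix $i\in\mathcal S_0$, and let $A_j$ be the set of observations on which the attacker guesses j. The probability of success is

$$\sum_j\pi(j)\,p_{j,t}^n(A_j)\le\sum_j\pi(j)\,p_{i,t}^n(A_j)+n\Gamma\lambda\sum_{j\ne i}\pi(j).$$

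The first sum on the right is at most $\max_j\pi(j)$. The second is at most 1, and also at most $(|\mathcal S_0|-1)\max_j\pi(j)$. ∎

*Trading length for executions.* Enough short traces can replace a given number of long ones.

**Theorem 3.** *For every HMM with m states and all n, N ≥ 1, there is a randomized map from N traces of length ℓ to n traces of length t with the following property. For every initial state i, its output has a distribution within total variation distance $2n\Gamma\sqrt{(\ln m)/N}$ of $p_{i,t}^n$. Consequently, for every prior,*

$$P_e^{(\ell)}(N)\le P_e^{(t)}(n)+2n\Big(\frac{82\,t}{\ell}\Big)^{m-1}\sqrt{\frac{\ln m}{N}} .$$

*Proof.* Let $\mathcal A$ consist of the sets $\{\sigma:p_{j,\ell}(\sigma)>p_{j',\ell}(\sigma)\}$ for j < j′. Let μ be the empirical distribution of the N traces, and put $\Delta(j)=\max_{A\in\mathcal A}|p_{j,\ell}(A)-\mu(A)|$. The map chooses a state J minimizing Δ, and outputs n independent traces of length t generated from J.

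Let i be the true initial state. The total variation distance between any two of the $p_{j,\ell}$ is attained on a set in $\mathcal A$. So

$$\mathrm{TV}(p_{J,\ell},p_{i,\ell})\le\Delta(J)+\Delta(i)\le2\Delta(i),$$

and hence $\mathrm{TV}(p^n_{J,t},p^n_{i,t})\le2n\Gamma\Delta(i)$. Since $2|\mathcal A|\le m^2$, (1) gives $\mathbb E\Delta(i)\le\sqrt{(\ln m)/N}$. The first claim follows by convexity of TV. For the second, apply an optimal guessing rule for n long traces to the output, and use Theorem 1. ∎

The simulation depends neither on the prior nor on the attacker's goal. So the same bound holds for attacks with several tries, and for any gain with values in [0,1].

Suppose $P_e^{(t)}(n)\le1/4$. By Theorem 3, error 1/3 is reached with any number $N\ge576\,n^2(82t/\ell)^{2m-2}\ln m$ of short traces. The next result shows that the square in n is needed, and that the exponent of t/ℓ can be lowered by at most one.

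**Proposition 2.** *Let m ≥ 3, n ≥ 2, ℓ ≥ m−1 and t ≥ 16ℓ ln(16n). There is an HMM with m states, two observables and a prior uniform on two states, such that $P_e^{(t)}(n)\le1/4$, while $P_e^{(\ell)}(N)>1/3$ whenever*

$$N\le\frac{n^2}{3\ln(16n)}\Big(\frac{t}{48\,\ell}\Big)^{2m-3}.$$

*Proof.* Put r = m−2, $s=\lfloor t/2\rfloor$ and $\beta=\sqrt{16\ln(16n)/t}$. The hypotheses give $\beta^2\ell\le1$ and $s\ge\max(4r,\ell,t/3)$. Take the ladder, with the prior uniform on {0,1}. State k emits b with probability (1+β)/2, and every other state emits b with probability 1/2.

Let T be the number of transitions needed to reach k from 1, and let

$$\alpha_j=\Pr(T\le j)=\Pr(\mathrm{Bin}(j,\varepsilon)\ge r).$$

By continuity, we can choose ε so that $\alpha_s=1/n$.

*Long traces.* Call a trace *marked* if the frequency of b among its last t−s symbols is at least 1/2+β/4. The attacker guesses 1 if and only if some trace is marked. By Hoeffding's inequality, a trace from state 0 is marked with probability at most $\exp(-t\beta^2/16)=1/(16n)$. The same bound applies to the probability that a trace from state 1 is unmarked, given T ≤ s. So the error probability is at most 1/16 from state 0. From state 1, it is at most $(1-1/n)^n+1/(16n)\le1/\mathrm e+1/32$. The average of the two is below 1/4.

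*Short traces.* Since $\mathbb ET=r/\varepsilon$ and Pr(T > s) ≥ 1/2, Markov's inequality gives εs ≤ 2r. In particular ε ≤ 1/2, and so $(1-\varepsilon)^s\ge4^{-\varepsilon s}\ge16^{-r}$. Thus $\alpha_s\ge\binom sr\varepsilon^r16^{-r}$, while $\alpha_\ell\le\binom\ell r\varepsilon^r$. It follows that

$$\alpha_\ell\le(16\ell/s)^r/n\le(48\ell/t)^r/n .$$

Now $p_{1,\ell}=(1-\alpha_\ell)p_{0,\ell}+\alpha_\ell\,p'$, where p′ is the distribution of the trace given T ≤ ℓ. This p′ is a mixture of products of ℓ bits, each with parameter 1/2 or (1+β)/2. So

$$\chi^2(p_{1,\ell}\|p_{0,\ell})=\alpha_\ell^2\,\chi^2(p'\|p_{0,\ell})\le\alpha_\ell^2\big((1+\beta^2)^\ell-1\big)\le2\beta^2\ell\,\alpha_\ell^2\le\frac{2\ln(16n)}{3n^2}\Big(\frac{48\ell}{t}\Big)^{2m-3}.$$

For N in the stated range, $\chi^2(p_{1,\ell}^N\|p_{0,\ell}^N)\le \mathrm e^{2/9}-1<4/9$. Hence the total variation distance between the two products is below 1/3, and $P_e^{(\ell)}(N)=\frac12(1-\mathrm{TV})>1/3$. ∎

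## 6 Examples

*Comparing an implementation with a specification.* Consider two HMMs with the same observables, each with w states and its own initial distribution. Apply Theorem 1 to their disjoint union, with v the difference of the initial distributions. If their traces of length 2w−1 are within total variation distance γ, then their traces of any length t ≥ 2w−1 are within

$$\gamma\,\big(82t/(2w-1)\big)^{2w-1}.$$

No correspondence between the states of the two models is needed, and there is no rank or mixing assumption.

*Many secrets and little memory.* Suppose that states are pairs (key, control state), that there are w control states, and that transitions never change the key. The routing model of [5] has states of this form, with the receiver as the key and the current holder of the message as the control state. Any two initial states lie in a closed subsystem with at most 2w states. The proofs of Corollary 1 and Theorem 3 use Γ only for pairs of states. So for 2w−1 ≤ ℓ ≤ t, both results hold with $(82t/\ell)^{2w-1}$ in place of Γ. The exponent and the required trace length are then independent of the number of keys, which enters Theorem 3 only through ln m.

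## 7 Terminating Systems and Adaptive Attackers

*Terminating systems.* Let $d_\infty(v)=\sup_td_t(v)$. By the lower bound of Theorem 1, the ratio $d_\infty/d_\ell$ has no bound in terms of m and ℓ alone. Related obstacles to estimating infinite-horizon distances are discussed in [9]. A bound on the expected running time removes the difficulty.

Say that an HMM *halts in expected time τ* if state 0 is absorbing and, from every state, the expected number of steps needed to reach 0 is at most τ.

**Theorem 4.** *Let τ ≥ 2. In every HMM with m states that halts in expected time τ, and for every v,*

$$d_\infty(v)\le(12\tau)^{m-1}\,d_{m-1}(v).$$

*The factor cannot be replaced by one smaller than $\tau^{m-1}$.*

*Proof.* Let V be the space of columns x with x(0) = 0. It has dimension k, and it is invariant under each $M_o$ because 0 is absorbing. Let z(i) be the expected time to reach 0 from i, and put θ = 1−1/τ ≥ 1/2. For i ≠ 0, we have z(i) ≥ 1 and $(Fz)(i)=z(i)-1\le\theta z(i)$. Hence the map

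$$\Psi X=\theta^{-1}\sum_oM_oX$$

is admissible on V for the norm $\max_{i\ne0}|x(i)|/z(i)$.

Fix v and omit it from the notation. Define

$$u_o=M_o\mathbf 1-G(0,o)\mathbf 1\in V,\qquad c_t=\sum_o\sum_{\sigma\in\mathcal O^t}|vM_\sigma u_o| .$$

From $vM_{\sigma o}\mathbf 1=G(0,o)\,vM_\sigma\mathbf 1+vM_\sigma u_o$, we get $d_{t+1}\le d_t+c_t$ and $c_t\le d_{t+1}+d_t$. In particular, $c_j\le2d_k$ for j < k.

Apply Proposition 1 to Ψ and each $u_o$, with q = k−1. Evaluate the support functions at v and sum over o. This gives

$$\theta^{-t}c_t\le B_{k-1}(t)\sum_{j=0}^{k-1}\binom{k-1}j4^{k-1-j}\theta^{-j}c_j\le2\cdot6^{k-1}B_{k-1}(t)\,d_k .$$

Since $\sum_t\theta^t\binom tj=\theta^j\tau^{j+1}$, we have $\sum_t\theta^tB_{k-1}(t)\le\tau\sum_{j<k}(2\tau)^j\le(2\tau)^k$. Therefore

$$d_\infty\le d_0+\sum_tc_t\le\big(1+\tfrac13(12\tau)^k\big)d_k\le(12\tau)^kd_k .$$

For the last claim, modify the example in the proof of Theorem 1. Each state i ≥ 1 now moves to 0 with probability 1/τ, moves to i+1 with probability ε if i < k, and otherwise stays. This HMM halts in expected time τ, and $d_k(e_1-e_0)=2\varepsilon^k$. Each of the k successes needed to emit b occurs before halting with conditional probability ετ(1+O(ε)). So $d_\infty(e_1-e_0)=2(\varepsilon\tau)^k(1+O(\varepsilon))$. Let ε → 0. ∎

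*Adaptive attackers.* In a chosen-message attack, as in [18], the attacker supplies an input at each step and may choose it in the light of earlier observations. We model a stateful system of this kind by a finite set $\mathcal I$ of inputs and nonnegative m×m matrices $M_{y,o}$, with $\sum_oM_{y,o}$ stochastic for each $y\in\mathcal I$. A *strategy* is a function $\varphi:\mathcal O^*\to\mathcal I$. Put

$$d^{\mathrm{ad}}_t(v)=\max_\varphi\sum_{o_1\cdots o_t}\big|vM_{y_1,o_1}\cdots M_{y_t,o_t}\mathbf 1\big|,\qquad\text{where } y_j=\varphi(o_1\cdots o_{j-1}).$$

**Theorem 5.** *Theorems 1 and 2 remain true when Γ is defined using systems with inputs and $d^{\mathrm{ad}}$ in place of d.*

*Proof.* An HMM is a system with one input, so the lower bounds carry over. For the upper bounds, take $V=\mathbb R^m$ with the maximum norm, $u=\mathbf 1$, and

$$\Phi X=\operatorname{conv}\bigcup_{y\in\mathcal I}\sum_oM_{y,o}X .$$

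If $X\subseteq\alpha Y+\beta Z$, then each set $\sum_oM_{y,o}X$ lies in the convex set $\alpha\,\Phi Y+\beta\,\Phi Z$. This gives (A1), and (A2) holds as before. Conditioning on the first input and observation gives

$$d^{\mathrm{ad}}_{t+1}(v)=\max_y\sum_od^{\mathrm{ad}}_t(vM_{y,o}).$$

The functions $h_{Z_t}$ satisfy the same recursion with the same initial value, so $h_{Z_t}=d^{\mathrm{ad}}_t$. Also $Z_0\subseteq Z_1$, so the $Z_t$ increase by (A1). The proofs of both upper bounds used only admissibility, this monotonicity, and $\dim V\le m$. ∎

## 8 Conclusion and Further Work

We have given a quantitative form of the fact that traces of length m−1 decide indistinguishability in an HMM with m states. From that length on, the distance between two secrets grows at most like a polynomial of degree m−1 in the length, uniformly over all models, and this degree is optimal. Superpolynomial one-step jumps disappear at length of order m²/log m. Short traces therefore suffice to bound the leakage of long executions and, with more executions, to exploit it.

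Several gaps remain. We have not optimized the constant 82, although Theorem 2 shows that it cannot be replaced by 1. The exponent of t/ℓ in the number of executions lies between 2m−3 and 2m−2. We do not know whether the factor m in Theorem 2 is needed. The extremal examples rely on rare transitions, and it would be useful to find structural conditions that lower the degree. It would also be interesting to use these bounds to compare approximate trace equivalence with the behavioural metrics used in verification [11].
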